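# Constant Query-Key Learning Rates Make Attention Abandon the Larger Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning-rate ratio between the query-key and output-value circuits is known to control how sharp attention becomes. We show that it also controls which tokens attention converges to, and that on simple tasks every value of it can select the wrong ones. We study exact gradient flow for a single-layer model with two classes, a large vocabulary of class-specific tokens, and a label-independent background with nonzero mean. The loss always tends to zero. Slow query-key learning drives the attention on relevant tokens to zero in the class with the larger vocabulary. Fast query-key learning does so in the more frequent class. When these are the same class, this happens at **every** constant ratio, and at matched loss the remaining relevant attention is inversely proportional to the ratio. When they differ, an interval of ratios selects the relevant tokens of both classes. Finally, when relevant tokens are sparse in the context, a factorized query-key circuit with small initialization selects them in both classes, as does a slowly increasing query-key learning rate.

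## 1. Introduction

A self-attention layer combines two circuits:

- the **query-key circuit**, which scores the tokens, and
- the **output-value circuit**, which turns the attended tokens into a prediction.

Vashisht and Ramaswamy (2026) showed that raising the ratio $r=\eta_{QK}/\eta_{OV}$ of their learning rates puts more attention on relevant tokens at the same loss. This suggests that interpretable attention can be obtained by tuning one hyperparameter. Their theory assumes balanced classes and a background with zero mean. In that setting every ratio has the same limit, and $r$ only sets how quickly it is approached.

We ask whether tuning $r$ still works without these two assumptions. For two classes and a large vocabulary, we prove that some constant ratio selects the relevant tokens of both classes **if and only if the more frequent class has the smaller vocabulary**, ties excluded. The limits are as follows, where class $+$ is the more frequent one.

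| Query-key training | Class $+$ has more token types | Class $+$ has fewer token types |
|---|---|---|
| Small constant ratio | class $+$ dropped | class $-$ dropped |
| Intermediate constant ratio | class $+$ dropped | aligned on an interval |
| Large constant ratio | class $+$ dropped | class $+$ dropped |
| Factorized, or slowly increasing ratio | aligned | aligned |

The last row requires sparse relevant tokens. The failure in the left column needs no label noise, spurious correlation or adversarial initialization. For a large enough vocabulary, it occurs when all relevant tokens are equally frequent and one class owns one percent more of them.

The cause is that the background can serve as a bias term. With unequal vocabularies, a bias gives a better normalized margin than aligned attention can attain. The normalized margin never decreases late in training, so a run that gains this advantage keeps it. The main work is to prove that every constant ratio gains it.

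## 2. Related Works

Several convergence results for attention remove the background signal by assumption. Vashisht and Ramaswamy (2023, 2026) give the background zero mean. Lu et al. (2021) treat its scores and values as constant. Wu et al. (2025) assume that background tokens have zero signed frequency, and train in two stages. Tian et al. (2023) assume that the decoder learns faster than attention. Tarzanagh et al. (2023) show that attention with a fixed head can converge to locally optimal tokens, and study joint training through regularization paths. We train both circuits together from zero, for all time and at all ratios.

Pandey et al. (2022) observed accurate models that treat one class as background, which they call the first error mode. We prove that training is forced into this mode. Varre et al. (2026) prove that joint training on a single target makes attention one-hot, with the initialization choosing the token. Here the data and the learning rates choose it. Chen et al. (2026) find a training stage in which attention favors frequent tokens.

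The view of attention sinks as biases is due to Sun et al. (2024), and Guo et al. (2024) analyze how sinks form. Ran-Milo (2026) gives tasks on which sinks are necessary. They are unnecessary on ours.

Our remedy is related to training the head first (Kumar et al., 2022) and to lowering upper-layer query-key rates in pretraining (Zhu et al., 2026). That factorization resembles an increasing learning rate was observed by Vashisht and Ramaswamy (2026). Our proofs use the margin monotonicity of Lyu and Li (2020), the max-margin bias of logistic regression (Soudry et al., 2018), and the balancedness law of Du et al. (2018). We prove the versions we need.

## 3. Problem Setting

A sequence $\mathbf X\in\mathbb R^{(m+n)\times d}$ has label $y\in\{+,-\}$. The query is a fixed unit vector $\mathbf x_q$ that is shared by both classes and is not a key. The output and loss are

$$F(\mathbf X)=\mathbf w^\top\mathbf X^\top\operatorname{softmax}(\mathbf X\mathbf W_{QK}\mathbf x_q),\qquad \mathcal L=\mathbb E\,\ell(yF(\mathbf X)),$$

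where $\ell(x)=\log(1+e^{-x})$. This is two-class cross-entropy, with $\mathbf w$ the difference of the rows of $\mathbf W_{OV}$. Both $\mathbf w$ and $\mathbf W_{QK}$ start at zero and follow gradient flow, with rates $\eta_{OV}$ and $\eta_{QK}=r\eta_{OV}$.

**Assumption 1.** Class $y$ has probability $\pi_y>0$ and owns $b_y\ge1$ tokens. All $b=b_++b_-$ of these tokens are orthonormal. A sequence contains $m\ge1$ relevant tokens, drawn independently and uniformly from its class.

**Assumption 2.** The other $n\ge1$ tokens are drawn from a bounded distribution $D_0$, independently of each other and of everything else. Its support is orthogonal to the class tokens.

**Assumption 3.** The mean $\bar\nu$ of $D_0$ satisfies $\langle\nu-\bar\nu,\bar\nu\rangle=0$ almost surely for $\nu\sim D_0$.

Let $\kappa=\|\bar\nu\|^2$. A zero-mean background has $\kappa=0$. A background that is uniform on $k$ orthonormal common tokens has $\kappa=1/k$. Define

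$$\theta_y=b_y/b,\qquad K=\kappa b,\qquad \alpha_0=m/(m+n).$$

Thus $K$ compares the relevant vocabulary with the background vocabulary. We choose time units so that $\eta_{OV}=b$. Let $\bar{\mathbf s}_y$ be the mean token of class $y$, and let $\sigma$ be the logistic function.

**Proposition 1.** *The parameters have the form*

$$\mathbf w=\sum_y y\,u_yb_y\bar{\mathbf s}_y+\frac{\beta\bar\nu}{\kappa},\qquad \mathbf W_{QK}\mathbf x_q=\sum_yq_yb_y(\bar{\mathbf s}_y-\bar\nu).$$

*Every sequence of class $y$ puts attention $\alpha_y=\sigma(g_y)$ on its relevant tokens and has margin $f_y$, where*

$$g_y=\log\frac mn+q_y+z,\qquad z=K(\theta_+q_++\theta_-q_-),\qquad f_y=\alpha_yu_y+(1-\alpha_y)y\beta .$$

*With $\lambda_y=\pi_y\sigma(-f_y)$ and $N_y=\lambda_y(1-\alpha_y)$,*

$$\theta_y\dot u_y=\lambda_y\alpha_y,\qquad \dot\beta=K(N_+-N_-),\tag{1}$$

$$\dot q_y=r(u_y-f_y)\dot u_y.\tag{2}$$

Here $u_y$ is the value of a relevant token, $\beta$ is the value of the background, and $-z$ is the score of the background. A run is **aligned** if $\alpha_\pm\to1$. It **drops class $y$** if $\alpha_y\to0$ and $\alpha_{-y}\to1$.

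If $\kappa=0$, the background term is absent and $\beta=z=0$. Then $u_y$ and $q_y$ increase to infinity, so every run is aligned. From now on $\kappa>0$.

## 4. Attention Limits under Constant Learning Rates

**Theorem 1.** *Fix $\alpha_0$, priors $\pi_+>\pi_-$, and vocabulary shares $\theta_+\neq\theta_-$. There are $K_0$ and $r_0$ such that the following hold for all $K\ge K_0$.*

*(a) For every $r>0$, $\mathcal L\to0$.*

*(b) If $r\le1/K$, the class with the larger vocabulary is dropped.*

*(c) If $r\ge r_0$, class $+$ is dropped.*

*(d) If $\theta_+>\theta_-$, class $+$ is dropped for every $r>0$.*

*(e) If $\theta_+<\theta_-$, the run is aligned for all $r$ in some open interval.*

*In (b), (c) and (d), the dropped class $y$ satisfies, as $t\to\infty$,*

$$\alpha_y\sim\frac{2K\theta_y(1+2K\theta_{-y})}{(1+K)\,r\log^2(1/\mathcal L)},\qquad 1-\alpha_{-y}\sim\frac{1+2K\theta_y}{(1+K)\,r\log^2(1/\mathcal L)}.\tag{3}$$

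The threshold $K_0$ does not depend on $r$, so in (d) a single dataset defeats every ratio. By (3), faster query-key learning still sharpens attention at matched loss. In case (d), on more than half of the data, it sharpens attention onto tokens that are independent of the label.

The failure can be invisible early in training.

**Proposition 2.** *In case (d), fix $r$ and a bounded time interval. As $K\to\infty$, both $\alpha_\pm\to1$ and $\beta\to\infty$ in measure on that interval.*

Attention therefore becomes almost perfectly aligned before class $+$ is lost. The failure also does not depend on exact symmetry.

**Proposition 3.** *Let $D_0$ be uniform on $k$ orthonormal tokens, and take a run from (b), (c) or (d). Let $\epsilon\in(0,1)$. After any sufficiently small perturbation of the initialization and of the probabilities of the possible sequences, the relevant attention eventually stays at most $\epsilon$ on every sequence of the dropped class.*

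With high probability, this includes training on a sufficiently large finite sample.

## 5. Isolating the Mechanism through the Output-Value Margin

Let $\pi_*=\min_y\pi_y$, and define

$$\rho^2=\frac{\|\mathbf w\|^2}{b}=\theta_+u_+^2+\theta_-u_-^2+\frac{\beta^2}{K},\qquad \Gamma=\ell^{-1}(\mathcal L/\pi_*)\le\min_yf_y .$$

With attention fixed on the relevant tokens, $\Gamma\le\min_yu_y\le\rho$. We say that a run **escapes with sign $y$** if, at some time, $\Gamma>\rho$ and $y\beta>0$.

**Lemma 1** (after Lyu and Li, 2020). *Once $\Gamma>0$, the ratio $\Gamma/\rho$ is nondecreasing, $\Gamma\to\infty$, and $\int_0^t\mathcal L=O(\rho)$.*

**Lemma 2.** *A run that escapes with sign $y$ drops class $y$ and satisfies (3). Moreover, $(u_y,u_{-y},y\beta)/\Gamma\to(0,1,1)$.*

The next two lemmas establish escape. The first covers ratios of order at most $1/K$, and the second covers all others.

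**Lemma 3.** *Let $\theta_+>\theta_-$, with arbitrary priors, and let $R>0$. For all large $K$, every run with $r\le R/K$ escapes with sign $+$.*

**Lemma 4.** *Let $\pi_+>\pi_-$, and take a sequence of runs with $K\to\infty$ and $rK\to\infty$. All but finitely many have $\mathcal L\to0$. If also $\theta_+>\theta_-$ or $r\to\infty$, all but finitely many escape with sign $+$.*

The parameters $\beta$ and $z$ receive gradient from every sequence, so they equilibrate quickly. At equilibrium, the tokens of class $+$ receive at most half of the total value gradient. The aligned solution would need them to receive a share $\theta_+$. We show that this mismatch pushes $\Gamma$ above $\rho$.

## 6. Optimization Trajectories under Factorization and Increasing Learning Rates

Aligned attention is also absorbing, provided the values are learned first.

**Lemma 5.** *Suppose (1) holds from time $t_0$ on. Suppose also that $\dot g_y\ge\underline r\,(u_y-f_y)\dot u_y$ for as long as $u_\pm\ge|\beta|$, where $\underline r>0$. If at time $t_0$*

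$$\sqrt{\underline r}\;\min_y\alpha_y\,\big(\min_yu_y-|\beta|\big)>3K,\tag{4}$$

*then the run is aligned and $\mathcal L\to0$.*

**Theorem 2.** *Let $K>0$, let the priors be arbitrary, and assume $\alpha_0\le2\min_y\theta_y$. For all sufficiently small $\epsilon>0$, each of the following runs is aligned and has $\mathcal L\to0$.*

*(a) The collapsed model with ratio $r(t)=\epsilon t$.*

*(b) The factorized model $\mathbf W_{QK}=\mathbf W_K\mathbf W_Q^\top$ with $\mathbf W_K(0)=0$, $\mathbf W_Q(0)=\epsilon\mathbf I$, and any constant ratio $r$ fixed in advance.*

The condition on $\alpha_0$ holds whenever the context is long enough. In the setting of Theorem 1(d), factorization then reaches a limit that no constant rescaling of the collapsed learning rates can reach.

## 7. Conclusion

Slow query-key learning drops the class with more token types, and fast query-key learning drops the class with more examples. When one class is larger in both senses, no constant ratio avoids the failure. Factorization and increasing learning rates avoid it by holding attention nearly uniform until the relevant tokens have acquired larger values than the background.

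## 8. Limitations

We treat one head, two classes, orthogonal class tokens, no output bias, and gradient flow. Token frequencies are uniform within each class, apart from the perturbations in Proposition 3. The thresholds $K_0$ and $r_0$ come from a compactness argument and are not explicit. The first expression in (3) is small only when $r\log^2(1/\mathcal L)\gg K$, so the failure may appear very late unless $r$ is large. We report no experiments.

## A. Proposition 1 and Lemma 1 Proofs

Throughout, $c$ and $C$ denote positive constants. In (7) and in Appendices C and D they depend only on $\pi_\pm$, $\theta_\pm$ and $\alpha_0$. Elsewhere they may depend on the run.

**Proposition 1.** For parameters of the stated form, a token of class $y$ has score $q_y$ and value $yu_y$. By Assumptions 2 and 3, a background token has score $-z$ and value $\beta$. Attention and margin are therefore constant within each class. With $\mathbf q=\mathbf W_{QK}\mathbf x_q$, this gives

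$$-\nabla_{\mathbf w}\mathcal L=\sum_yy\lambda_y\big(\alpha_y\bar{\mathbf s}_y+(1-\alpha_y)\bar\nu\big),\qquad -\nabla_{\mathbf q}\mathcal L=\sum_y\lambda_y\alpha_y(u_y-f_y)(\bar{\mathbf s}_y-\bar\nu).\tag{5}$$

Since $\|\mathbf x_q\|=1$, we have $\dot{\mathbf q}=-rb\nabla_{\mathbf q}\mathcal L$. So the stated form is preserved, and comparing coefficients gives (1) and (2). ∎

**Basic estimates.** Put $U_y=\theta_yu_y$, $U=U_++U_-$, $N=N_++N_-$, $\Lambda=\int_0^t\mathcal L$, and

$$\omega=\big(\sqrt{\theta_+}\,u_+,\sqrt{\theta_-}\,u_-,\beta/\sqrt K\big),\qquad \chi=r^{-1/2}\big(\sqrt{\theta_+}\,q_+,\sqrt{\theta_-}\,q_-,z/\sqrt K\big).$$

Then $\rho=|\omega|$ and

$$\mathcal G:=-\dot{\mathcal L}=|\dot\omega|^2+|\dot\chi|^2\ge\dot U^2,\qquad\int\mathcal G\le\log2.\tag{6}$$

In particular, the flow exists for all time, $f_y\ge-C$, and $0\le\dot u_y\le1/\theta_y$. From $\sigma(-x)=1-e^{-\ell(x)}$,

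$$\max(c\mathcal L,\ \mathcal L-C\mathcal L^2)\le\lambda_++\lambda_-=\dot U+N\le\mathcal L.\tag{7}$$

The path length $P=\int_0^t\sqrt{\mathcal G}$ bounds both $\rho$ and $|\chi|$. By Cauchy–Schwarz,

$$P^2\le\Lambda\int_0^t\frac{\mathcal G}{\mathcal L}=\Lambda\log\frac{\log2}{\mathcal L}.\tag{8}$$

**Lemma 1.** The function $\sigma(-x)/\ell(x)$ is increasing, and $f_y\ge\Gamma>0$. The margins are linear in $\omega$, so

$$\rho\dot\rho=\sum_y\lambda_yf_y\ge\mathcal L\,\frac{\Gamma\sigma(-\Gamma)}{\ell(\Gamma)}=\pi_*\Gamma\sigma(-\Gamma).$$

Also $\pi_*\sigma(-\Gamma)\dot\Gamma=\mathcal G\ge\dot\rho^2$. Hence $\dot\Gamma/\Gamma\ge\dot\rho/\rho$.

The display now gives $\dot\rho\ge c\mathcal L$, so $\Lambda=O(\rho)$. Since $\Gamma\le C\rho$, we have $\dot\rho\ge ce^{-C\rho}$. Thus $\rho$ and $\Gamma$ tend to infinity. ∎

## B. Lemma 2 Proof

By symmetry take $y=+$. Integrals start at the escape time.

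**The limit.** By Lemma 1, $(1+c)\rho\le\Gamma\le C\rho$ from then on. If $\beta=0$, then $\Gamma\le\min_yu_y\le\rho$, so $\beta$ stays positive. It follows that

$$u_-\ge f_-\ge\Gamma,\qquad u_+\le\rho,\qquad\beta\ge f_+\ge\Gamma .$$

Lemma 1 and (8) give $q_\pm=O(\Gamma)$. We have $-\dot q_+=r(f_+-u_+)\dot u_+\ge cu_+\dot u_+$, so $u_+=O(\sqrt\Gamma)$.

Equation (2) and the identity $\alpha_y(u_y-f_y)=(1-\alpha_y)(f_y-y\beta)$ give

$$\int N_+(\beta-f_+)=O(\Gamma),\qquad \int N_-(\beta+f_-)=\theta_-\int(u_--f_-)\dot u_-=O(\Gamma).\tag{9}$$

Moreover, $\lambda_y(f_y-\Gamma)\le e^{-\Gamma}\le C\mathcal L$, whose integral is $O(\Gamma)$. Use $\dot\beta\le KN_+$. For both $v=u_-$ and $v=\beta$, we obtain

$$\int(v-\Gamma)\max(\dot v,0)=O(\Gamma).$$

Since $\Gamma$ increases to infinity and $v\ge\Gamma$, the left side is at least $\frac12(v(t)-\Gamma(t))^2$ for large $t$. Hence $u_-\sim\beta\sim\Gamma$. The inequalities $f_\pm\ge\Gamma$ then force $\alpha_+\to0$ and $\alpha_-\to1$.

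**The order of decay.** Let $x=(-g_+,g_-)$. Equation (2) becomes

$$\dot x=\mathsf M\begin{pmatrix}e^{-x_1}\dot S_1\\ e^{-x_2}\dot S_2\end{pmatrix},\qquad \mathsf M=\begin{pmatrix}K+1/\theta_+&-K\\-K&K+1/\theta_-\end{pmatrix},$$

where

$$\dot S_1=r(1-\alpha_+)(\beta-u_+)N_+,\qquad \dot S_2=r\theta_-\alpha_-(u_-+\beta)\dot u_- .$$

From $N_+=\dot\beta/K+N_-$ and (9), we get $S_i\sim c_i\Gamma^2$ with $c_1=r/(2K)$ and $c_2=r\theta_-$.

Use the clock $\tau=2\log\Gamma$, and set $\xi_i=x_i-\tau$. Since $\frac d{dt}e^{x_i}\le\mathsf M_{ii}\dot S_i$, each $\xi_i$ is bounded above.

The sum $x_1+x_2$ is increasing, and $|\dot x_i|\le(K+1)(\dot x_1+\dot x_2)$. Consider a late unit interval of $\tau$.

- If $x_1+x_2$ gains more than $3$, then $\xi_1+\xi_2$ gains at least $1$.
- Otherwise each $x_i$ varies by at most $3(K+1)$, while $S_i$ gains at least $ce^\tau$ and $\int e^{-x_i}dS_i\le3$. So $\xi_i\ge-C$ at the end of the interval.

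Thus $\xi_1+\xi_2$ is bounded below, and $\xi$ is bounded.

**The constants.** Integration by parts shows that $e^{-\tau}dS_i$ gives $[\tau,\tau+h]$ a mass tending to $c_ih$. Hence the translates of $\xi$ have locally uniform subsequential limits. Each limit is a bounded solution, on all of $\mathbb R$, of

$$\xi'=-\mathsf M\nabla V(\xi),\qquad V(\xi)=\sum_ic_ie^{-\xi_i}+\langle\mathsf M^{-1}\mathbf 1,\xi\rangle .$$

The matrix $\mathsf M$ is positive definite, and

$$\mathsf M^{-1}\mathbf 1=\frac{\big(\theta_+(1+2K\theta_-),\ \theta_-(1+2K\theta_+)\big)}{1+K}.$$

So $V$ is strictly convex and coercive, and its minimizer is the only such solution. Therefore $c_ie^{-\xi_i}\to(\mathsf M^{-1}\mathbf 1)_i$. Since $\Gamma\sim\log(1/\mathcal L)$, this is (3). ∎

## C. Lemma 3 Proof

**Bounds before escape.** Let $T=\inf\{t:\Gamma\ge\rho+1\}$. For every $K$ and $r$, and all $t\le T$,

$$\rho\le P\le\Lambda+C,\qquad \log(1+ct)\le\Lambda\le U+C\Big(1+\int_0^tN\Big).\tag{10}$$

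Indeed, $\mathcal L\ge ce^{-\rho}$ up to time $T$. So (8) gives $P^2\le\Lambda(P+C)$, which is the bound on $P$. Then $\dot\Lambda\ge ce^{-\Lambda}$, which gives the lower bound on $\Lambda$. The upper bound follows from (7) and $\mathcal L^2\le C(\mathcal G+N)$.

We also have $\rho^2\ge U_+^2/\theta_++U_-^2/\theta_-$. Hence

$$\rho\ge(1+c)U\quad\text{if } U_+=0,\ \text{ or if }\ \theta_+>\theta_-\text{ and }U_+\le U_-.\tag{11}$$

The factors in these two cases are $1/\sqrt{\theta_-}$ and $1/(2\sqrt{\theta_+\theta_-})$.

**Balance between the classes.** Take any sequence with $K\to\infty$ and $rK\le R$. Fix a large $L$, and set $\Lambda_1=L/\sqrt{rK}\ge L/\sqrt R$. Let $t_1$ be the earlier of $T$ and the time at which $\Lambda=\Lambda_1$. It is finite by (10). Below, $o(\cdot)$ and $O(\cdot)$ may depend on $L$, but $C$ does not.

On $[0,t_1]$ we have $|\chi|\le P\le2\Lambda_1$. Hence $|z|\le2L$ and $q_\pm=o(1)$. So $g_\pm$ are bounded and $g_+-g_-\to0$. Also

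$$\int_0^t|N_+-N_-|=\frac1K\int_0^t|\dot\beta|\le\frac{P}{\sqrt K}.$$

Since $\dot U_y=e^{g_y}N_y$, we obtain, uniformly on $[0,t_1]$,

$$|U_+-U_-|+\int_0^t|N_+\alpha_+-N_-\alpha_-|=o(\Lambda+1).\tag{12}$$

**Little gradient reaches the background.** The bound $f_\pm\ge-C$ gives $\beta=O(\Lambda_1)$. Now integrate $\dot z=rK\sum_yN_y\alpha_y(u_y-y\beta)$. By (12) and $rK\Lambda_1^2=L^2$,

$$z=rK\int_0^t\sum_yN_y\alpha_yu_y+o(1).$$

Thus $z\ge-o(1)$, so $\alpha_y\ge\alpha_0/2$. The integral is at most $3\Lambda_1^2/L$.

It follows that times with $u_y\ge\Lambda_1/\sqrt L$ contribute at most $C\Lambda_1/\sqrt L$ to $\int N_y$. The remaining times satisfy the same bound, because $N_y\le C\dot u_y$. Hence $\int_0^{t_1}N\le C\Lambda_1/\sqrt L$.

**Escape.** If $\Lambda(t_1)=\Lambda_1$, then (10), (11) and (12) give

$$(1+c)\big(\Lambda_1-C-C\Lambda_1/\sqrt L\big)-o(\Lambda_1)\le\rho\le\Lambda_1+C.$$

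This is false when $L$ is large and then $K$ is large. So $t_1=T$.

At time $T$, the class with $y\beta\le0$ has $u_y\ge\Gamma\ge1$. Also $\Lambda\le CU$, because $\alpha_y\ge\alpha_0/2$. So (12) gives $U_+-U_-=o(U)$, and hence $u_+<u_-$. Therefore $u_+\le\rho<\Gamma\le f_+$, which forces $\beta>0$. ∎

## D. Lemma 4 and Proposition 2 Proofs

Write $u=(u_+,u_-)$, and let

$$\Phi(u,x)=\pi_+\ell(u_++x)+\pi_-\ell(u_--x).$$

This is the loss of perfectly aligned attention with an added bias $x$. The function $\Phi(0,\cdot)$ is minimized at $\beta^*=\log(\pi_+/\pi_-)>0$. Call its minimum $H$.

**Step 1: if $\mathcal L$ ever falls below $H$, then $\mathcal L\to0$.** Fix $K$ and $r$, and suppose the limit is positive. Choose times tending to infinity at which $\mathcal G\to0$. Along them, $\lambda_y\alpha_y\to0$ and $N_+-N_-\to0$, so $\lambda_+-\lambda_-\to0$.

By (7), both $\lambda_y$ are bounded below. So $f_y$ is bounded and $\alpha_y\to0$. From $\dot q_y\to0$ we get $\alpha_yu_y\to0$. Then $\beta$ is bounded and $f_++f_-\to0$. This gives $\lim\mathcal L\ge H$, a contradiction.

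We now suppose that the lemma fails along the whole sequence, and pass to subsequences freely. By Step 1, it suffices to refute three cases:

- (i) $\mathcal L\ge H$ at all times;
- (ii) $\theta_+>\theta_-$, and no run escapes with sign $+$;
- (iii) $r\to\infty$, and no run escapes with sign $+$.

We track the advantage over aligned attention, $\mathcal A=\Phi(u,0)-\mathcal L$. It satisfies

$$\dot{\mathcal A}\ge\mathcal G-C.\tag{13}$$

Put

$$B_+=f_+-u_+=(1-\alpha_+)(\beta-u_+),\qquad B_-=u_--f_-=(1-\alpha_-)(\beta+u_-).$$

Note that $\dot\beta(0)>0$, and that $\beta=0$ implies $\mathcal A\le0$. So as long as $\mathcal A$ has been positive since time zero,

$$\beta>0,\qquad B_+\ge\mathcal A,\qquad q_+\le0\le q_-,\qquad\alpha_+\le\alpha_-.\tag{14}$$

The second inequality uses $B_-\ge0$ and $|\ell'|\le1$.

**Step 2: an initial advantage.** Choose $\epsilon,d>0$ such that $|f_\pm|\le\epsilon$ implies $\lambda_+-\lambda_-\ge d$. Let $c_0=d(1-\alpha_0)/4$. Let $[0,t_1)$ be the maximal interval on which

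$$\beta<\epsilon,\qquad\dot\beta>c_0K,\qquad\alpha_+<(1+\alpha_0)/2 .$$

Then $t_1\le C/K$. On $(0,t_1]$ we have $u_y\le t/\theta_y\le C\beta/K<\beta$. Hence $\alpha_+\le\alpha_-$ and $|f_\pm|\le\epsilon$, so $\dot\beta\ge K(1-\alpha_+)d\ge2c_0K$.

If $\alpha_+$ reached $(1+\alpha_0)/2$, we would have

$$\alpha_-(1-\alpha_-)\le\alpha_+(1-\alpha_+),\qquad\lambda_-(\beta+u_-)<\lambda_+(\beta-u_+).$$

These give $\dot z<0$ and $\dot g_+<0$, which is impossible at a first crossing. So $\beta(t_1)=\epsilon$.

By (13), $\dot{\mathcal A}\ge\dot\beta^2/K-C\ge c_0\dot\beta/2$ on this interval. Thus $\mathcal A>0$ on $(0,t_1]$, and $\mathcal A(t_1)\ge a_0:=c_0\epsilon/2$.

**Step 3: balanced states.** Fix a large horizon $t_h$. Let

$$\Delta(u)=\Phi(u,0)-\inf_{x\ge0}\Phi(u,x).$$

This function is lower semicontinuous. It is positive when $u_+\le u_-$, because $\partial_x\Phi(u,0)<0$ there. Choose $a>0$ with $2a\le a_0$ and

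$$2a\le\Delta(u)\quad\text{whenever }0\le u_+\le u_-\le t_h/\theta_- .$$

Let $t_2$ be the first time after $t_1$ at which $\mathcal A=a$, or $t_h$ if that is earlier. Along a subsequence, $t_2\to s$, $u\to\bar u$ uniformly on $[0,t_h]$, and $\mathcal L\to\bar{\mathcal L}$ pointwise. The last limit exists by Helly's theorem.

Call a sequence of times in $[t_1,t_2]$ *balanced* if

$$N_+-N_-\to0,\qquad\lambda_+\alpha_+B_+-\lambda_-\alpha_-B_-\to0 .$$

The squares of these quantities are at most $\mathcal G/K$ and $\mathcal G/(rK)$. So by (6), along a subsequence, almost every fixed $t\in(0,s)$ is balanced.

We claim that every subsequence of a balanced sequence has a further subsequence of one of two types.

- **Type I.** $\alpha_-\to1$, $N\to0$, and $\lambda_+\le\lambda_-+o(1)$. Moreover, $\mathcal L\le\Phi(u,x)+o(1)$ for each fixed $x\ge0$.
- **Type II.** Both $\alpha_\pm$ tend to some $\alpha<1$, and $\alpha u_\pm\to0$. Moreover, $(1-\alpha)\beta\to\beta^*$, $\lambda_\pm\to\pi_+\pi_-$, and $\mathcal L\to H$.

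Since $-C\le f_-\le u_-$, the quantity $B_-$ is bounded and $\lambda_-$ is bounded below.

Suppose first that $\alpha_-\to1$. Then $N_\pm\to0$ and $N_-B_-\to0$. Also $N_+B_+\le\sqrt{N_+}\,f_+e^{-f_+/2}\to0$. Hence $\lambda_+B_+-\lambda_-B_-\to0$. By (14),

$$B_+\ge a,\qquad B_-\le B_++(1-\alpha_-)(u_++u_-)=B_++o(1).$$

So $\lambda_+\le\lambda_-+o(1)$. Next, the convex function

$$v\mapsto\pi_+\ell(u_++vB_+)+\pi_-\ell(u_--vB_-)$$

has value $\mathcal L$ and derivative $o(1)$ at $v=1$. Comparing with $v=x/B_+\in[0,x/a]$ gives $\mathcal L\le\Phi(u,x)+o(1)$. This is Type I.

Otherwise $\alpha_-$ stays away from $1$ along a subsequence. Then $\beta$ is bounded, and we may assume that $\beta$, $u_\pm$ and $\alpha_\pm$ converge. In the limit $N_+=N_->0$, so balance gives

$$(\alpha_--\alpha_+)\beta+\alpha_+u_++\alpha_-u_-=0 .$$

Each term is nonnegative and $\beta\ge a$. So $\alpha_+=\alpha_-$ and $\alpha_\pm u_\pm=0$. Then $f_+=-f_-$ and $\lambda_+=\lambda_-$, which is Type II.

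**Step 4: the plateau at $H$ is short.** Let $t_P=\sup\{t\le s:\bar u(t)=0\}$, and take $t\in(t_P,s]$. Since $\bar u(t)\ne0$, there is a balanced time $t'\in(t_P,t)$ at which $\dot U$ is bounded below along a subsequence. That subsequence has no Type II subsequence, since $\bar u(t')\neq0$ would force $\alpha=0$. Hence

$$\bar{\mathcal L}(t)\le\bar{\mathcal L}(t')\le\Phi(\bar u(t'),\beta^*)<H .$$

So only Type I occurs after $t_P$.

To bound $t_P$, we use (14):

$$\dot g_-=r\big[(K+1/\theta_-)N_-\alpha_-(\beta+u_-)-KN_+\alpha_+(\beta-u_+)\big]\ge r\alpha_-\beta(N_--\dot\beta).$$

Dividing by $\alpha_-$ and integrating gives

$$e^{-g_-}-g_-\le C+r\Big(\frac{\beta^2}2-\int_0^tN_-\beta\Big).\tag{15}$$

On $(0,t_P)$ we have $\dot U_-\to0$ in $L^1$. Along a subsequence, therefore, $\alpha_-\to0$ almost everywhere there. Almost all these times are of Type II, so $\beta\to\beta^*$ and $N_-\to\pi_+\pi_-$. The left side of (15) tends to infinity, so the bracket is eventually positive. Fatou's lemma gives

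$$t_P\le t^*:=\frac{\beta^*}{2\pi_+\pi_-}.$$

**Step 5: the advantage persists.** We first check that $\bar u_+(s)\le\bar u_-(s)$ in each case.

- In case (i), Step 4 gives $s=t_P$, so $\bar u(s)=0$.
- In case (ii), both types satisfy $\dot U_+\le\dot U_-+o(1)$. These derivatives are bounded, so $\theta_+\bar u_+(s)\le\theta_-\bar u_-(s)$.
- In case (iii), $r\theta_+a^2\dot u_+^2\le\mathcal G$ on $[t_1,t_2]$, so $\bar u_+(s)=0$.

Suppose $t_2<t_h$ infinitely often. At these times $\mathcal A=a$ and $\dot{\mathcal A}\le0$. By (13), $\mathcal G\le C$ there, so the times are balanced.

Type I gives $a\ge\Delta(\bar u(s))\ge2a$. Type II gives $\mathcal L(t_2)\to H$, so $\bar u(s)=0$ by Step 4. Then $a=\log2-H=\Delta(0)\ge2a$. Both are impossible, so $t_2=t_h$ eventually.

**Step 6: conclusion.** In case (i) we get $t_h=t_P\le t^*$, which is false for large $t_h$.

In cases (ii) and (iii), $\beta>0$ on $(0,t_h]$ and the run does not escape with sign $+$. Hence $T>t_h$. Step 4 gives $\limsup\int_0^{t_h}N\le t^*$. By (10), (11) and Step 5, the limit $\bar U$ of $U(t_h)$ satisfies

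$$(1+c)\bar U\le\bar U+C(1+t^*).$$

So $\bar U\le C$, and (10) gives $\log(1+ct_h)\le C$. These constants do not depend on $t_h$, so this is false for large $t_h$. ∎

**Proposition 2.** Steps 2–5 apply, because they do not use the absence of escape. For fixed $r$, the right side of (15) is bounded above at Type II times. So Step 4 gives $t_P=0$, and $\alpha_-\to1$ almost everywhere.

The scores $q_\pm$ are bounded, since $|\chi|^2\le t\log2$. Hence $\alpha_+\to1$ too, and $B_+\ge a$ forces $\beta\to\infty$. Every subsequence has a further subsequence with these properties, which gives convergence in measure. ∎

## E. Lemma 5 and Theorem 1 Proofs

**Lemma 5.** At time $t_0$, let $D=\min_yu_y-|\beta|$ and $\underline\alpha=\min_y\alpha_y$. Put $v_y=u_y-u_y(t_0)$. While $|\beta-\beta(t_0)|\le D$, we have $u_y-|\beta|\ge v_y\ge0$. So $g_y$ is nondecreasing, and

$$\frac d{dt}e^{g_y}\ge\underline r\,\underline\alpha\,v_y\dot v_y,\qquad e^{g_y}\ge\underline\alpha\,(1+\underline r\,v_y^2/2).$$

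Since $N_y=\theta_ye^{-g_y}\dot v_y$,

$$|\beta-\beta(t_0)|\le\frac K{\underline\alpha}\int_0^\infty\frac{dv}{1+\underline r\,v^2/2}\le\frac{3K}{\underline\alpha\sqrt{\underline r}}<D .$$

These bounds therefore hold forever. If $u_y$ were bounded, $\dot u_y$ would be bounded below by a positive constant. So $u_y\to\infty$, $\alpha_y\to1$ and $f_y\to\infty$. ∎

**Theorem 1.** Part (b) follows from Lemmas 3 and 2, exchanging the labels if necessary. If no $K_0$ and $r_0$ satisfied (c), there would be counterexamples with $K,r\to\infty$, contrary to Lemmas 4 and 2.

If (a) or (d) failed for arbitrarily large $K$, the counterexamples would have a subsequence with $rK$ bounded or $rK\to\infty$. Lemmas 2, 3 and 4 exclude both. The rates (3) come from Lemma 2.

For (e), consider the set of ratios for which (4) holds at some time with $\underline r=r$. This set is open by continuous dependence. When $u_\pm\ge|\beta|$ we have $\dot z\ge0$, so Lemma 5 shows that these ratios give aligned runs.

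Suppose the set is empty. At a time with $\beta=0$ and $\Gamma>0$, we have $u_y\ge\Gamma$ and $\alpha_y\ge\sqrt{\theta_y}\,\Gamma/\rho$. Hence $\beta$ cannot vanish while

$$\Gamma>0\quad\text{and}\quad\sqrt{r\min_y\theta_y}\;\Gamma^2/\rho>3K .$$

By (a) and Lemma 1, every run eventually satisfies these inequalities. Runs with nearby ratios satisfy them at the same time, and at all later times by Lemma 1. So the eventual sign of $\beta$ is a locally constant function of $r\in(0,\infty)$. It is negative for small $r$ and positive for large $r$, a contradiction. ∎

## F. Theorem 2 Proof

In both models, (5) keeps $\mathbf q$ in the span of the vectors $\mathbf d_y=\bar{\mathbf s}_y-\bar\nu$. So (1) and (7) hold, and $\dot{\mathcal L}\le-|\dot\omega|^2$. Constants in this section do not depend on $\epsilon$.

**Training under nearly uniform attention.** We claim that there are $\delta>0$ and $t_0>1$ with the following property. As long as $|g_y-g_y(0)|\le\delta$ for both classes,

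$$\mathcal L\le\frac C{1+t},\qquad\rho\le C\log(2+t),\qquad\min_yu_y-|\beta|\ge c\log t\quad(t\ge t_0).\tag{16}$$

Under uniform attention, the unique minimizer of $\rho$ subject to $f_\pm\ge1$ is

$$u_\pm=\frac{1\mp B}{\alpha_0},\qquad\beta=\frac B{1-\alpha_0},\qquad B=\frac{\theta_+-\theta_-}{1+\alpha_0^2/\big(K(1-\alpha_0)^2\big)}.$$

The hypothesis on $\alpha_0$ gives $|B|<1-\alpha_0$, so $|\beta|<1<u_\pm$. Let $\omega^*$ be the corresponding unit vector and $\gamma^*$ its margin.

Write $f_y=\langle\omega,\varphi_y\rangle$, so that $\dot\omega=\sum_y\lambda_y\varphi_y$. Given a small $\zeta>0$, choose $\delta$ so that $|\varphi_y-\varphi_y(0)|\le\zeta$. Taking the inner product with $\omega^*$ gives

$$(\gamma^*-\zeta)(\lambda_++\lambda_-)\le|\dot\omega|\le C\mathcal L .$$

With (7), this yields $\dot{\mathcal L}\le-c\mathcal L^2$ and the first two bounds of (16). It also yields

$$\frac d{dt}\log\frac1{\mathcal L}\ge(\gamma^*-\zeta)|\dot\omega|-C\mathcal L^2 .$$

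Since $f_y\ge\log(1/\mathcal L)-C$, we obtain

$$\min_y\langle\omega,\varphi_y(0)\rangle\ge(\gamma^*-2\zeta)\rho-C,\qquad\rho\ge c\log t-C.$$

By uniqueness of $\omega^*$ and compactness, $\omega/\rho$ is close to $\omega^*$ when $\zeta$ is small and $t$ is large. This proves (16).

**Part (a).** While (16) holds, $|\dot g_y|\le C\epsilon t\rho\mathcal L\le C\epsilon\log(2+t)$. So (16) holds up to the time $t_\epsilon$ defined by $C\epsilon t_\epsilon\log(2+t_\epsilon)=\delta/2$.

As $\epsilon\to0$, we have $t_\epsilon\to\infty$ and $r(t_\epsilon)\log^2t_\epsilon\to\infty$. Lemma 5 therefore applies at $t_\epsilon$ with $\underline r=r(t_\epsilon)$.

**Part (b).** The flow preserves the forms $\mathbf W_K=\mathbf k\mathbf x_q^\top$ and $\mathbf W_Q^\top\mathbf x_q=h\mathbf x_q$. Here $\mathbf q=h\mathbf k$, and

$$\dot{\mathbf k}=-rb\,h\,\nabla_{\mathbf q}\mathcal L,\qquad\dot h=-rb\,\langle\mathbf k,\nabla_{\mathbf q}\mathcal L\rangle,\qquad h^2=\epsilon^2+\|\mathbf k\|^2 .$$

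By (5), $\mathbf k=\sum_yk_y\mathbf d_y$ with $\dot k_y=rhb_y(u_y-f_y)\dot u_y$.

Choose $h_0>0$ so that $h\le h_0$ implies $|g_y-g_y(0)|\le\delta$. Let $t_\epsilon$ be the first time at which $h=h_0$. Before that time, (16) gives $|\dot h|,|\dot k_y|\le Ch$. Hence $t_\epsilon\to\infty$ as $\epsilon\to0$, and $|k_y(t_0)|\le C\epsilon$.

On $[t_0,t_\epsilon)$, (16) also gives $\dot k_y\ge c\epsilon\dot u_y$. So $k_y\ge\epsilon(c\log t-C)$. Thus $t_\epsilon$ is finite, and $k_\pm(t_\epsilon)>0$ for small $\epsilon$.

The inner products $\langle\mathbf d_y,\mathbf d_{y'}\rangle=\kappa+\mathbf 1[y=y']/b_y$ are positive. After $t_\epsilon$, and for as long as $u_\pm\ge|\beta|$, the quantities $k_\pm$ and $h$ are therefore nondecreasing. Since $g_y=g_y(0)+h\langle\mathbf k,\mathbf d_y\rangle$,

$$\dot g_y\ge h\dot k_y/b_y\ge rh_0^2(u_y-f_y)\dot u_y .$$

By (16), condition (4) holds at $t_\epsilon$ with $\underline r=rh_0^2$ when $\epsilon$ is small. Lemma 5 completes the proof. ∎

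## G. Proposition 3 Proof

Say class $+$ is dropped. There are finitely many possible sequences. Let $p_*>0$ bound their probabilities from below for all small perturbations, and set

$$\hat{\mathbf w}=\mathbf w/\ell^{-1}(\mathcal L/p_*).$$

The proof of Lemma 1 uses only that margins are linear in $\mathbf w$. So once the denominator is positive, $\|\hat{\mathbf w}\|$ is nonincreasing and all margins of $\hat{\mathbf w}$ are at least $1$.

In the unperturbed run, Lemma 2 gives $\hat{\mathbf w}\to\mathbf w^*$. This vector has coordinate $0$ on the tokens of class $+$, coordinate $-1$ on those of class $-$, and coordinate $1$ on the common tokens. By continuous dependence, at some fixed time all sufficiently small perturbations satisfy

$$\|\hat{\mathbf w}-\mathbf w^*\|<\epsilon,\qquad\|\hat{\mathbf w}\|^2<\|\mathbf w^*\|^2+\epsilon^2 .$$

Consider the sequences made of one repeated relevant token and one repeated common token. While $\|\hat{\mathbf w}-\mathbf w^*\|<1$, their margins force every common coordinate to be at least $1$ and every class $-$ coordinate to be at most $-1$. Hence $\langle\hat{\mathbf w}-\mathbf w^*,\mathbf w^*\rangle\ge0$, and

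$$\|\hat{\mathbf w}-\mathbf w^*\|^2\le\|\hat{\mathbf w}\|^2-\|\mathbf w^*\|^2<\epsilon^2 .$$

By continuity, this holds at all later times. A sequence of class $+$ with relevant attention $\alpha$ then satisfies $1\le\alpha\epsilon+(1-\alpha)(1+\epsilon)$. Therefore $\alpha\le\epsilon$. ∎
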